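# One Cascade Can Hide Its Parameter: Lower Bounds for Confidence Ellipsoids under Node-level Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang and Truong (2021) gave a confidence ellipsoid for the $d$-dimensional parameter of an Independent Cascade model under node-level feedback. Its squared radius grows as $d\log n$, a rate usually attributed to an adaptive learner. We show that a cascade can force this rate with no learner at all. For every even $d\ge4$ we construct an infinite graph with one fixed seed on which no estimator is consistent, although with high probability the smallest eigenvalue of the information matrix grows at least as fast as $d\log n$.

Truncating the graph determines the worst-case optimal squared radius for offline data. Consider graphs with $n$ nodes and depth $H$, parameters of norm at most 3, at most $n$ cascades, and confidence $5/6$. The optimal squared radius is $\Theta(d\min\{H,\log n\})$ whenever $d\ge4$, $H\ge C$ and $n\ge Cd^6$, for an absolute constant $C$. An interval for a single coordinate needs the same inflation. In our examples individual edges have small probabilities, while the observed groups of edges succeed with probability close to $1/2$.

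## 1. Introduction

This paper asks how accurately an Independent Cascade (IC) model (Kempe et al. 2003) can be estimated from node-level feedback when the seeds are fixed in advance.

An IC model lives on a directed graph $\mathcal G=(\mathcal V,\mathcal E)$. The seeds are active at time 0. A node that becomes active at time $t-1$ has one chance, at time $t$, to activate each inactive out-neighbor. The attempts are independent, and the attempt along edge $e$ succeeds with probability
$$p_e=1-\exp(-x_e^\top\theta^*).$$
The feature $x_e\in\mathbb R^d$ is known and $\theta^*$ is unknown.

*Edge-level feedback* reveals the outcome on every edge that leaves an active node. *Node-level feedback* reveals only activation times. When a set $\mathcal B$ of parents attempts a node $v$ at the same time, the observer sees one bit. This bit is the outcome of a *hyper-edge* with feature $\sum_{u\in\mathcal B}x_{u,v}$.

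Given hyper-edges $x_1,\dots,x_n$ with outcomes $Y_1,\dots,Y_n$, put
$$\mathbf M=\sum_i x_ix_i^\top,\qquad \mathbf V=\sum_i Y_ix_ix_i^\top .$$
Theorem 3.1 of Yang and Truong (2021) states that, when $\lambda_{\min}(\mathbf M)$ is large enough, the maximum likelihood estimator satisfies
$$\|\hat\theta-\theta^*\|_{\mathbf V}^2\le\frac{4R^2}{\kappa^2\rho}\Big(\frac d2\log(1+2n/d)+\log(1/\delta)\Big)\tag{1.1}$$
with high probability. Here $R=1/\min_ep_e$, the constant $\kappa$ bounds the curvature of the likelihood from below, and $\mathbf V\succeq\rho\mathbf M$. They use (1.1) in an online algorithm and also propose it for offline estimation.

In the offline setting one would expect to do better. For a fixed design the squared radius is of order $d$, and one coordinate can be estimated to within a few standard errors. The known examples that require $d\log n$ involve a designer who computes new covariates from past noise. A cascade has no designer. Its only feedback is that a node with more active parents is more likely to become active. We show that this feedback is enough.

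**Contributions and Paper Organization.** We prove two main results.

First, we construct a cascade that does not determine its parameter (Theorem 4.1). The graph is infinite and layered, it has one seed, and $d\ge4$ is any even number. Two priors put one coordinate of $\theta^*$ at $+\sqrt2$ and at $-\sqrt2$. They induce almost the same law on the *entire infinite* node-level record. Yet with high probability $\lambda_{\min}(\mathbf V)\ge c\,d\log n$ once $n$ is large. Edge-level feedback on the same cascade tells the two priors apart.

Second, we find the worst-case optimal squared radius for offline data (Theorem 4.2). For parameters of norm at most 3, confidence $5/6$, and at most $n$ cascades on a graph with $n$ nodes and depth $H$, it is
$$\Theta\big(d\min\{H,\log n\}\big),$$
provided $d\ge4$, $H\ge C$ and $n\ge Cd^6$. The lower bound holds for every estimator, even if only one coordinate is wanted. So the logarithm in (1.1) can be replaced by the depth on shallow graphs, and no further improvement is possible in general. Logarithmic depth already forces the full rate $d\log n$.

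The matching upper bound (Theorem 3.1) involves neither $R$ nor $\rho$, and it is this form of (1.1) that we prove tight. Our graphs have large in-degrees and small individual edge probabilities. We make no claim about graphs on which $R$ is bounded, and none about regret.

Section 2 reviews related work. Section 3 proves the upper bound, and Section 4 gives the construction and the lower bounds. Section 5 concludes. The appendix proves the technical lemmas.

## 2. Literature Review

The logarithmic parametrization of IC models goes back to Netrapalli and Sanghavi (2012), who learn a graph from many independent cascades. Yang and Truong (2021) added edge features and derived (1.1), building on Abbasi-Yadkori et al. (2011) and Li et al. (2017). Zhang et al. (2022) treated the model without features through a pseudo-likelihood, and we use their estimator in Section 3. Neither of these two online papers bounds the radius from below.

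In regression with adaptive covariates, Lai and Wei (1982) proved that least squares is consistent if $\lambda_{\min}(\mathbf M)\to\infty$ and $\log\lambda_{\max}(\mathbf M)=o(\lambda_{\min}(\mathbf M))$. They also showed that least squares can fail when these two quantities have the same order. Chen, Hu and Ying (1999) extended the positive result to generalized linear models. Our example lies on the same boundary, and on it every estimator fails.

The closest works are Khamaru et al. (2021) and Lattimore (2023). The former prove a minimax lower bound of order $d\log(n/d^3)$ for the standardized squared error of one coordinate in Gaussian linear regression; see also Lin et al. (2023). The latter proves that the bound of Abbasi-Yadkori et al. is tight in continuous time. From these works we take the idea of hiding one coefficient behind Gaussian nuisance parameters by feeding past observations into a covariate. Section 4.1 explains what has to be added. More recently, Chen, Qian, Rakhlin and Zhivotovskiy (2026) showed that self-normalized sums can grow linearly when the covariates are unrestricted, and Hu and Simchi-Levi (2026) studied sequential intervals for kernel regression.

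The confounding of contagion with heterogeneity is an old theme (Feller 1943, Shalizi and Thomas 2011). In those works the heterogeneity is latent. In our example the model is correctly specified, it can have as few as four parameters, all features are known, and the information matrix diverges in every direction.

## 3. Confidence Ellipsoid for Offline Data

### 3.1. Assumptions and Preliminaries

We keep the normalization of Yang and Truong (2021).

**Assumption 3.1.** *For every node $v$ and every set $\mathcal B$ of its parents, $\|\sum_{u\in\mathcal B}x_{u,v}\|\le1$.*

An *instance* consists of a graph, features that satisfy Assumption 3.1, and a seed set. Its parameter set is
$$\Theta=\{\theta:\ \|\theta\|\le3,\ x_e^\top\theta>0\text{ for all }e\in\mathcal E\}.$$
Its *depth* is the largest number of edges on a simple directed path that starts at a seed. The data are the node-level records of $T$ independent cascades, and $\mathbf M$ and $\mathbf V$ are summed over all of them. Estimators know the instance.

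We write $F(y)=1-e^{-y}$ and call $x^\top\theta$ the *hazard* of a hyper-edge $x$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

**The optimal radius.** Let $r^*(d,n,H,T)$ be the infimum of all $r$ with the following property. Every instance with at most $n$ nodes and depth at most $H$ admits an estimator such that
$$\mathbb P_\theta\big(\|\hat\theta-\theta\|_{\mathbf V}^2\le r\big)\ge5/6\quad\text{for all }\theta\in\Theta .$$

**One coordinate.** The information on coordinate $k$ is $I_k=\min\{u^\top\mathbf Vu:u_k=1\}$. It equals $1/(\mathbf V^{-1})_{kk}$ when $\mathbf V$ is invertible. Define $r_1^*$ like $r^*$, with the loss $I_k(\hat\theta_k-\theta_k)^2$ and with the requirement imposed for each $k$ separately. Since $I_ku_k^2\le\|u\|_{\mathbf V}^2$ for every $u$, we have $r_1^*\le r^*$.

### 3.2. Confidence Ellipsoid

Let $\hat\theta$ maximize the pseudo-likelihood of Zhang et al. (2022),
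$$q(\theta)=\sum_i\big((Y_i-1)x_i^\top\theta-e^{-x_i^\top\theta}\big),$$
over the ball $\|\theta\|\le3$. The logarithmic part of the next bound is standard. The part involving $H$ comes from grouping the hyper-edges by time step.

**Theorem 3.1.** *Suppose the instance has depth at most $H$, and the $T$ cascades always produce at most $\bar n\ge1$ hyper-edges. For every $\theta^*\in\Theta$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\|\hat\theta-\theta^*\|_{\mathbf V}^2\le\|\hat\theta-\theta^*\|_{\mathbf M}^2\le4e^6\Big(\frac d2\min\{H,\log(1+\bar n/d)\}+\log(1/\delta)\Big).$$

*Proof.* The first inequality holds because $\mathbf V\preceq\mathbf M$. Put $\Delta=\hat\theta-\theta^*$, $\epsilon_i=Y_i-F(x_i^\top\theta^*)$ and $S=\sum_i\epsilon_ix_i$. We have $\nabla q(\theta^*)=S$, and $\nabla^2q\preceq-e^{-3}\mathbf M$ on the ball. Since $q(\hat\theta)\ge q(\theta^*)$,
$$\tfrac12e^{-3}\|\Delta\|_{\mathbf M}^2\le S^\top\Delta.\tag{3.1}$$
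The minimum in the theorem is deterministic, so we may treat its two terms separately.

**Bound in terms of $H$.** Evaluating the supremum below at $u=e^{-3}\Delta/2$ and using (3.1) gives
$$\|\Delta\|_{\mathbf M}^2\le4e^6\sup_u\,(2u^\top S-u^\top\mathbf Mu).\tag{3.2}$$
Run the $T$ cascades in parallel. Let $\epsilon^{(t)}$ be the noise vector of the hyper-edges at time $t$, and let $\Pi_t$ project onto the column space of their feature matrix. A supremum of a sum is at most the sum of the suprema, so the supremum in (3.2) is at most $\sum_{t\le H}\|\Pi_t\epsilon^{(t)}\|^2$.

Given the past, $\Pi_t$ is fixed and has rank at most $d$. The entries of $\epsilon^{(t)}$ are then independent and centered, and each has range of length 1. Let $G$ be an independent standard Gaussian vector. Conditionally on the past, Hoeffding's lemma gives
$$\mathbb E\,e^{\|\Pi_t\epsilon^{(t)}\|^2}=\mathbb E\,e^{\sqrt2\,G^\top\Pi_t\epsilon^{(t)}}\le\mathbb E\,e^{\|\Pi_tG\|^2/4}\le2^{d/2}.$$
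Iterating over $t$ and applying Markov's inequality bounds the sum by $dH/2+\log(1/\delta)$ with probability at least $1-\delta$.

**Bound in terms of $\bar n$.** By Lemma A.2, with probability at least $1-\delta$,
$$\|S\|_{(\mathbf M+I)^{-1}}^2\le\beta:=\tfrac d4\log(1+\bar n/d)+\tfrac12\log(1/\delta).$$
Write $y=\|\Delta\|_{\mathbf M}^2$. Since $\|\Delta\|\le6$, inequality (3.1) gives $e^{-3}y/2\le\sqrt{\beta(y+36)}$. Hence $y\le\max\{36,8e^6\beta\}=8e^6\beta$. ∎

## 4. Lower Bounds under Node-level Feedback

### 4.1. Challenges in the Construction

Three obstacles separate the known regression examples from a cascade that matches Theorem 3.1.

- **Every time step must count.** Each step has to add order $d$ to the apparent information while revealing almost nothing. A point hypothesis cannot be hidden against a diffuse one at this speed, because their predictive variances differ. We use two diffuse priors whose predictive laws agree exactly (Section 4.2).

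- **Influence is nonnegative and has no memory.** Our feedback has a coefficient of either sign and looks back two steps. An edge can only raise a hazard, and it acts only once. We store each signal as the difference between the active fractions of two groups of nodes (Section 4.3). This is the dual-rail encoding used for chemical reaction networks (Oishi and Klavins 2011).

- **The link is nonlinear.** The resulting errors must be summable over infinitely many layers, measured against a noise level that tends to zero. Our normalized signal grows by $\sqrt2$ per layer, while the common drift of the layers contracts by $\log2$. The errors are summable because $\sqrt2\log2<1$.

### 4.2. A Recursion That Hides a Sign

**Lemma 4.1.** *Let $b\in\{\sqrt2,-\sqrt2\}$, and let $\xi,z_1,z_2,\dots$ be independent standard Gaussians. Set $w_{-1}=w_0=0$ and*
$$w_t=\mu_t+z_t,\qquad\mu_t=w_{t-2}-\tfrac b2w_{t-1}+b^{t-1}\xi\qquad(t\ge1).\tag{4.1}$$
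*Then the variables $\eta_t=w_t-2w_{t-2}$ are independent $N(0,2)$. In particular, the law of $(w_t)_{t\ge1}$ does not depend on the sign of $b$.*

The proof is in Appendix A.1. Up to sign, the two autoregressive polynomials in (4.1) are reversals of each other. This is the classical root-flipping ambiguity of Gaussian time series (Brockwell and Davis 1991). The term $b^{t-1}\xi$ makes the ambiguity exact for a process that starts at zero and runs forward.

### 4.3. The Graph

Let $d=2m+2$ with $m\ge1$. Name the standard basis of $\mathbb R^d$ as $e_1,e_2$ and $e_j^+,e_j^-$ for $j\le m$. Let $L\ge\log d$ be an integer larger than a suitable absolute constant, and put
$$g=\log2,\qquad N=d^2L^6,\qquad N_t=100^tN,\qquad\sigma_t=N_t^{-1/2}.$$

**Nodes.** There is one seed, and there are $m$ disjoint *strands*. In each layer $t\ge0$, each strand has three *bundles* of nodes, called test, control and memory. For $t\ge1$ the test bundle has $N_t$ nodes. All other bundles, including the test bundle of layer 0, are *large* and have $N_t^2$ nodes.

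**Edges.** The seed points to every node of layer 0, with feature $\frac g2e_1$. For $t\ge1$, within strand $j$, every node of layer $t-1$ points to every node of layer $t$. The feature of such an edge is the vector in the table below, divided by the size of the source bundle.

| target \ source | test | control | memory |
|---|---|---|---|
| control | $\frac g3e_1$ | $\frac g3e_1$ | $\frac g3e_1$ |
| memory | $(\frac g3+\frac1{10})e_1$ | $(\frac g3-\frac1{10})e_1$ | $\frac g3e_1$ |
| test | $\frac g3e_1-\frac1{10}e_2$ | $(\frac g3-\frac1{10})e_1+\frac1{10}e_2$ | $(\frac g3+\frac1{10})e_1+\psi_{j,t}$ |

Here
$$\psi_{j,t}=10^{-t}\big((\sqrt2)^{t-1}e_j^++(-\sqrt2)^{t-1}e_j^-\big).$$
In each row the three norms add up to less than $0.8$, so Assumption 3.1 holds. Layers $0,\dots,h$ and the seed together contain at most $2d^5L^{12}10^{4h}$ nodes.

**Priors.** Let $s\in\{+,-\}$ and $b=s\sqrt2$. Draw $\xi_1,\dots,\xi_m$ as independent standard Gaussians, conditioned on $\max_j|\xi_j|\le L$. The prior $\pi_s$ is the law of
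$$\theta=2e_1+b\,e_2+\frac2{\sqrt N}\sum_{j=1}^m\xi_je_j^s .$$
Then $\|\theta\|^2\le6+4mL^2/N\le9$. Every vector $v$ in the table satisfies $v^\top\theta/2\ge\frac g3-\frac1{10}-\frac{\sqrt2}{20}>0$. So $\pi_s$ is supported on $\Theta$. We write $\mathbb P_s$ for the joint law of $\theta\sim\pi_s$ and one cascade.

### 4.4. Terminology

**Deviations.** A bundle in which a fraction $\phi$ of the nodes becomes active has *deviation* $2\phi-1$. We denote the three deviations in layer $t$ of strand $j$ by $D^{\rm te}_{j,t},D^{\rm co}_{j,t},D^{\rm me}_{j,t}$, and their average by $\bar D_{j,t}$. We drop $j$ when the strand is fixed.

Nodes of layer $t$ can become active only at time $t+1$. Each node therefore receives at most one hyper-edge, and all nodes of a bundle receive the same feature. From the table, for $t\ge1$ these features satisfy
$$\begin{aligned}
2x_t^{\rm co}&=g(1+\bar D_{t-1})e_1,\\
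2x_t^{\rm me}&=2x_t^{\rm co}+\tfrac1{10}(D^{\rm te}_{t-1}-D^{\rm co}_{t-1})e_1,\\
2x_t^{\rm te}&=2x_t^{\rm co}+\tfrac1{10}(D^{\rm me}_{t-1}-D^{\rm co}_{t-1})e_1-\tfrac1{10}(D^{\rm te}_{t-1}-D^{\rm co}_{t-1})e_2+(1+D^{\rm me}_{t-1})\psi_{j,t}.
\end{aligned}\tag{4.2}$$
Write the three hazards as $g+y_t^{\rm co}$, $g+y_t^{\rm me}$ and $g+y_t^{\rm te}$. In layer 0 all hazards equal $g$. Given $\theta$ and the past, the nodes of a layer are independent, and a bundle with hazard $g+y$ has mean deviation $F(y)$. The hazards of large bundles depend on $\theta$ only through $\theta_1=2$.

**The signal.** Put $\nu_0=0$ and $\nu_t=F(g\bar D_{t-1})$, which is the mean deviation of the control bundle. For $t\ge1$ let $K_t$ be the number of active test nodes, and let $J_t$ be an independent uniform variable on $[-\frac12,\frac12]$. Set $w_{-1}=w_0=0$, and define $w_t$ by
$$K_t+J_t=\tfrac12N_t(1+\nu_t+\sigma_tw_t).\tag{4.3}$$
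Define $\mu_t$ from these $w$'s and from $\xi_j$ by the formula in (4.1).

**Regular histories.** A history through layer $t$ consists of $\xi$, the active sets in layers $0,\dots,t$, and the corresponding $w$'s. It is *regular* if the following hold for all $j$ and all $k\le t$:

- $|\xi_j|\le L$ and $|w_{j,k}|\le L2^{k/2}$;
- the deviation of each large bundle of layer $k$ is within $L(k+1)\sigma_k^2$ of its conditional mean.

Two scales control our errors:
$$a_t=200LN^{-1/2}(0.7)^t,\qquad\zeta_t=L^2N^{-1/2}(0.99)^t .$$

### 4.5. Analysis

The first lemma says that the mean of the test bundle follows (4.1), with a summable error.

**Lemma 4.2.** *Let $t\ge1$, and suppose the history through layer $t-1$ is regular. Then all deviations in layer $t-1$ are at most $a_{t-1}$ in absolute value. In each strand, $|y_t^{\rm co}|,|y_t^{\rm me}|,|y_t^{\rm te}|\le Ca_{t-1}$, and*
$$\big|\tfrac1{10}(D^{\rm te}_{t-1}-D^{\rm co}_{t-1})-\sigma_tw_{t-1}\big|\le C\sigma_t\zeta_t,\qquad\big|F(y_t^{\rm te})-\nu_t-\sigma_t\mu_t\big|\le C\sigma_t\zeta_t .$$

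We compare the cascade with a *reference process* $\mathbb Q_s$, defined as follows. The $\xi_j$ are independent standard Gaussians, without conditioning. In each strand $w$ follows (4.1) exactly. The count $K_t$ is the integer in $[0,N_t]$ nearest to the right side of (4.3), and the active test nodes form a uniformly random set of that size. Large bundles are generated from the previous layer as in the cascade.

**Lemma 4.3.** *The processes $\mathbb P_s$ and $\mathbb Q_s$ can be coupled so that, with probability at least $1-C/L$, their histories coincide and are regular through every layer.*

Let $\mathbf M_h$ and $\mathbf V_h$ be the matrices formed from layers $0,\dots,h$, and put $\eta_{j,t}=w_{j,t}-2w_{j,t-2}$.

**Lemma 4.4.** *Let $h\ge3$. Suppose the history through layer $h$ is regular and*
$$\sum_{j=1}^m\sum_{t=2}^{h-1}\eta_{j,t}^2\ge mh.\tag{4.4}$$
*Then $\lambda_{\min}(\mathbf M_h)\ge c\,dh$.*

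These lemmas are proved in Appendices A.2–A.4. We can now state the first main result.

**Theorem 4.1.** *For every $\alpha\in(0,1/4)$ there is a constant $C_\alpha$ with the following property. For every even $d\ge4$ there is an infinite layered instance with one seed and at most $C_\alpha d^5(\log d)^{12}10^{4h}$ nodes up to layer $h$. There are priors $\pi_\pm$ on $\Theta$, with $\theta_2=\pm\sqrt2$, such that:*

*(a) The laws of the entire node-level record under $\mathbb P_+$ and $\mathbb P_-$ are within total variation distance $\alpha$.*

*(b) Under each of $\mathbb P_\pm$ there is an event of probability at least $1-\alpha$ on which the cascade reaches every layer, every observed hyper-edge has success probability in $[0.4,0.6]$, and*
$$\mathbf V_h\succeq\tfrac13\mathbf M_h,\qquad\lambda_{\min}(\mathbf V_h)\ge c\,dh\qquad\text{for all }h\ge C_\alpha .$$

*(c) Almost surely on that event, the sign of $\theta_2$ can be computed from edge-level feedback.*

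*Proof.* Use the graph of Section 4.3 with $L=\lceil C'_\alpha\log d\rceil$. Choose $C'_\alpha$ so large that the coupling in Lemma 4.3 fails with probability at most $\alpha/2$.

**Part (a).** By Lemma 4.1, the array $(w_{j,t})$ has the same law under $\mathbb Q_+$ and $\mathbb Q_-$. The reference process generates its active sets from this array by a random rule that involves neither $s$ nor $\xi$. So the active sets have the same law under $\mathbb Q_+$ and $\mathbb Q_-$. They determine the node-level record. Two applications of Lemma 4.3 give (a).

**Part (b).** Under $\mathbb Q_s$, the left side of (4.4) is twice a chi-square variable with $k=m(h-2)$ degrees of freedom. For $h\ge8$ we have $mh/2\le2k/3$. The standard tail bound $\mathbb P(\chi_k^2\le2k/3)\le e^{-k/36}$ is summable over $h$. Hence, for large $C_\alpha$, condition (4.4) holds for all $h\ge C_\alpha$ with probability at least $1-\alpha/2$.

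Intersect this event with the event of Lemma 4.3. Since $a_0=200/(dL^2)$ is small, Lemma 4.2 puts every success probability in $[0.4,0.6]$. It also shows that at least a third of every bundle is active. The nodes of a bundle share one feature, so $\mathbf V_h\succeq\mathbf M_h/3$. Lemma 4.4 completes the proof of (b).

**Part (c).** In strand 1 and for $t\ge2$, let $X_t$ count the successful edges from active test nodes of layer $t-1$ to test nodes of layer $t$. Put $\beta=2g/3-\theta_2/10$. Given $\theta$ and the past, $X_t$ is binomial with mean
$$N_t\cdot\tfrac12(1+D^{\rm te}_{t-1})\,N_{t-1}\big(1-e^{-\beta/N_{t-1}}\big)\le N_t .$$
Chebyshev's inequality and the Borel–Cantelli lemma show that $X_t/N_t$ minus its conditional mean tends to zero almost surely. On regular histories $D^{\rm te}_t\to0$. Therefore $X_t/N_t\to g/3-\theta_2/20$, which reveals the sign. ∎

For large $h$, the logarithm of the number of observed hyper-edges is at most $Ch$. So $\lambda_{\min}(\mathbf V_h)\ge c\,d\log\lambda_{\max}(\mathbf M_h)$ on the event in (b). By increasing $d$, the ratio in the condition of Lai and Wei can be kept above any prescribed constant. Consistency nevertheless fails.

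**Corollary 4.1.** *On the instance of Theorem 4.1, let $\hat\theta^{(h)}$ be any estimator based on the node-level record of layers $0,\dots,h$. Let $E_h$ be the event that $|\hat\theta^{(h)}_2-\theta_2|\ge\sqrt2$ and $\lambda_{\min}(\mathbf V_h)\ge c\,dh$. Then some fixed $\theta\in\Theta$ satisfies $\limsup_h\mathbb P_\theta(E_h)\ge\frac12-2\alpha$.*

*Proof.* By (a), $\mathbb P_+(\hat\theta^{(h)}_2\le0)+\mathbb P_-(\hat\theta^{(h)}_2>0)\ge1-\alpha$. Together with (b), this gives
$$\tfrac12\mathbb P_+(E_h)+\tfrac12\mathbb P_-(E_h)\ge\tfrac12-\tfrac32\alpha\qquad(h\ge C_\alpha).\tag{4.5}$$
Now apply the reverse Fatou lemma under the prior $(\pi_++\pi_-)/2$. ∎

Truncating the graph gives the second main result.

**Theorem 4.2.** *There are absolute constants $c,C>0$ such that, for all $d\ge4$, $H\ge C$, $n\ge Cd^6$ and $1\le T\le n$,*
$$c\,d\min\{H,\log n\}\le r_1^*(d,n,H,T)\le r^*(d,n,H,T)\le C\,d\min\{H,\log n\}.$$

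*Proof.* The cascades produce at most $Tn^2\le n^3$ hyper-edges. So the upper bound follows from Theorem 3.1 with $\delta=1/6$.

For the lower bound we may assume that $d$ is even, since an unused coordinate does not change $I_2$. Apply Theorem 4.1 with $\alpha=1/100$, and keep layers $0,\dots,h$, where
$$h=\min\{H-2,\lfloor(\log_{10}n)/96\rfloor\}.$$
The graph has at most $Cd^{11/2}10^{4h}\le Cn^{23/24}\le n-1$ nodes. Also $h\ge C_\alpha$ when the constant in the statement is large enough.

Replace the seed by a new seed that points only to the old one, with feature $\frac12\log(1+1/T)\,e_1$. The new instance has at most $n$ nodes and depth $h+2\le H$. Under both priors the new edge succeeds with probability $1/(T+1)$. It succeeds in exactly one of the $T$ cascades with probability $(T/(T+1))^T\ge1/e$.

On that event, the data consist of one cascade on the truncated graph, together with randomness that is independent of $\theta$. Moreover $I_2\ge\lambda_{\min}(\mathbf V_h)$. By (4.5), for every estimator some $\theta\in\Theta$ satisfies
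$$\mathbb P_\theta\big(I_2(\hat\theta_2-\theta_2)^2\ge2c\,dh\big)\ge0.48/e>1/6 .$$
Hence $r_1^*\ge2c\,dh$. ∎

For $T=1$ the new edge is unnecessary. For $T>1$ the proof uses a graph on which only about one of the cascades spreads. It does not address graphs on which many cascades are guaranteed to spread.

The theorem also bears on the proof of (1.1). To place the estimator near $\theta^*$, that proof applies a fixed-design inequality (Lemma 7 of Li et al. 2017) of the form
$$\Big\|\sum_i\epsilon_ix_i\Big\|_{\mathbf M^{-1}}^2\le C\big(d+\log(1/\delta)\big)$$
for sub-Gaussian noise of unit scale. This inequality is false for the hyper-edges of a single cascade. If it held, (3.2) would give squared radius $O(d)$ on our instance, contradicting (4.5) for large $h$. This does not refute the statement (1.1), because $R$ is large on our graphs.

## 5. Conclusion

Under node-level feedback, one passively observed cascade can be as hard for inference as an adversarial sequential design. In the range covered by Theorem 4.2, each time step adds order $d$ to the worst-case squared radius, until the total reaches order $d\log n$. In the infinite example, a diverging information matrix does not even make consistent estimation possible.

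The construction relies on many parents acting through one hyper-edge. We leave open whether offline data admit a smaller radius on every graph under edge-level feedback, or under node-level feedback with bounded in-degree.

## Appendix A. Proofs of Technical Lemmas

### A.1. Proof of Lemma 4.1

Let
$$r_t=b^{t-1}\xi+z_t=w_t-w_{t-2}+\tfrac b2w_{t-1}.$$
For fixed $b$, the vectors $(r_1,\dots,r_t)$ and $(w_1,\dots,w_t)$ determine each other. We claim that, given $w_1,\dots,w_{t-1}$,
$$b^{t-1}\xi\sim N(\ell_t,1),\qquad\ell_t=\tfrac b2w_{t-1}+w_{t-2}.$$

The claim holds for $t=1$. Suppose it holds for $t$. After observing $r_t$, the conditional law of $b^{t-1}\xi$ is Gaussian with variance $1/2$ and mean
$$\tfrac12(\ell_t+r_t)=\tfrac12(w_t+bw_{t-1}).$$
Multiply by $b$ and use $b^2=2$. Then $b^t\xi$ has conditional variance 1 and conditional mean $\frac b2w_t+w_{t-1}=\ell_{t+1}$. This proves the claim.

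Given $w_1,\dots,w_{t-1}$, the variable $w_t$ is therefore Gaussian with variance 2 and mean $w_{t-2}-\frac b2w_{t-1}+\ell_t=2w_{t-2}$. ∎

### A.2. Proof of Lemma 4.2

Fix a strand, and put $\beta_k=L2^{k/2}\sigma_k$ and $\tau_k=L(k+1)\sigma_k^2$. The definitions, together with $0.7\sqrt2<0.99$, give
$$\tau_k\le\beta_k\le\frac{a_k}{200},\qquad\beta_{k+1}\le0.15\beta_k,\qquad\tau_k\le\sigma_k\zeta_k\le\beta_k,\qquad a_k\beta_k\le C\sigma_k\zeta_k.\tag{A.1}$$
Each of these sequences changes by a bounded factor from one index to the next. We take $L$ so large that $a_0\le10^{-3}$.

**Size of the deviations.** We show by induction on $k\le t-1$ that the three deviations of layer $k$ are at most $a_k$ in absolute value, and that
$$|D_k^{\rm co}-\nu_k|\le\tau_k,\qquad|D_k^{\rm te}-\nu_k-\sigma_kw_k|\le\tau_k.\tag{A.2}$$
For $k=0$ this follows from regularity, because all three bundles are large and have mean deviation zero.

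Let $k\ge1$. Since $|F(y)|\le|y|(1+|y|)$ on $[-1,1]$, we have $|\nu_k|\le0.695a_{k-1}$. Also $|\sigma_kw_k|\le\beta_k$. The right side of (4.3) therefore lies in $[0,N_k]$, and $K_k$ is within $1/2$ of it. This changes the deviation by at most $1/N_k\le\tau_k$, which gives the second part of (A.2). The first part is regularity.

By (4.2), the mean deviation of the memory bundle is $F(g\bar D_{k-1}+y)$, where $y=(D^{\rm te}_{k-1}-D^{\rm co}_{k-1})/10$. By (A.2) at $k-1$, we have $|y|\le0.3\beta_{k-1}$. Since $|F'|\le2$ on $[-\frac12,\frac12]$, regularity gives $|D_k^{\rm me}-\nu_k|\le0.6\beta_{k-1}+\tau_k$.

So all three deviations are within $\beta_{k-1}\le0.005a_{k-1}$ of $\nu_k$. They are therefore at most $0.7a_{k-1}=a_k$ in absolute value, which completes the induction.

**Linearization.** We have $|F'(x)-1|\le2|x|$ on $[-1,1]$. Hence, whenever $|u|\le Ca_k$ and $|y|\le C\beta_k$, (A.1) gives
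$$|F(u+y)-F(u)-y|\le2|y|(|u|+|y|)\le C\sigma_k\zeta_k.\tag{A.3}$$
For $0\le k\le t-1$ we obtain
$$D_k^{\rm te}-D_k^{\rm co}=\sigma_kw_k+O(\sigma_k\zeta_k),\qquad D_k^{\rm me}-D_k^{\rm co}=\sigma_kw_{k-1}+O(\sigma_k\zeta_k).\tag{A.4}$$
The first identity follows directly from (A.2). The second is immediate for $k=0$. For $k\ge1$, regularity and (A.3) give
$$D_k^{\rm me}-D_k^{\rm co}=\tfrac1{10}(D^{\rm te}_{k-1}-D^{\rm co}_{k-1})+O(\sigma_k\zeta_k),$$
and we apply the first identity with $\sigma_{k-1}/10=\sigma_k$. No induction is used here, so the implied constants do not depend on $k$.

The first displayed estimate of the lemma is (A.4) at $k=t-1$. For the second, note that $\psi_{j,t}^\top\theta/2=\sigma_tb^{t-1}\xi_j$. By (4.2),
$$y_t^{\rm te}-g\bar D_{t-1}=\tfrac1{10}(D^{\rm me}_{t-1}-D^{\rm co}_{t-1})-\tfrac b{20}(D^{\rm te}_{t-1}-D^{\rm co}_{t-1})+(1+D^{\rm me}_{t-1})\sigma_tb^{t-1}\xi_j .$$
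We have $|D^{\rm me}_{t-1}\sigma_tb^{t-1}\xi_j|\le a_{t-1}\beta_t$. By (A.1) and (A.4), the right side therefore equals $\sigma_t\mu_t+O(\sigma_t\zeta_t)$. It is $O(\beta_t)$, because $|\sigma_t\mu_t|\le3\beta_t$. Now (A.3) with $u=g\bar D_{t-1}$ gives the second estimate.

Finally, each of the three $y_t$'s equals $g\bar D_{t-1}+O(\beta_t)$, which is $O(a_{t-1})$. ∎

### A.3. Proof of Lemma 4.3

**The reference process is regular.** Under $\mathbb Q_s$, the probability that some $|\xi_j|$ exceeds $L$ is at most $2me^{-L^2/2}$.

By Lemma 4.1,
$$2^{-t/2}w_t=2^{-(t-2)/2}w_{t-2}+2^{-t/2}\eta_t .$$
Along each parity of $t$, these are partial sums of independent centered Gaussians with total variance at most 2. By the maximal inequality, they ever exceed $L$ in absolute value with probability at most $2e^{-L^2/4}$.

A large bundle of layer $t$ has $\sigma_t^{-4}$ nodes. By Hoeffding's inequality, it violates regularity with probability at most $2e^{-L^2(t+1)^2/2}$.

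Altogether, regularity fails in some layer with probability at most $Cde^{-L^2/4}$. This is at most $C/L$, because $L\ge\log d$.

**One layer.** Fix a regular history through layer $t-1$, where $t\ge1$, and consider one strand of the cascade. The count $K_t$ is binomial, and by Lemma 4.2 its success probability lies in $[\frac14,\frac34]$. By (4.3) and Lemma A.1, the conditional law of $w_t$ is within total variation distance $C\sigma_t$ of
$$N\Big(\frac{F(y_t^{\rm te})-\nu_t}{\sigma_t},\ 1-F(y_t^{\rm te})^2\Big).$$
By Lemma 4.2, this mean is $\mu_t+O(\zeta_t)$ and this variance is $1-O(a_{t-1}^2)$. We have $\sigma_t+a_{t-1}^2\le C\zeta_t$. Pinsker's inequality then shows that the conditional law of $w_t$ is within $C\zeta_t$ of $N(\mu_t,1)$, which is its conditional law under $\mathbb Q_s$.

Given the past and $w_t$, both processes generate the rest of the layer by the same rule. The strands are conditionally independent. So the two conditional laws of layer $t$ are within $Cm\zeta_t$ of each other.

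**The coupling.** Couple the vectors $\xi$ so that they agree whenever the unconditioned one satisfies $\max_j|\xi_j|\le L$. Generate layer 0 identically in the two processes. As long as the histories agree and are regular, couple the next layer maximally. The total probability of failure is at most
$$\frac CL+Cm\sum_{t\ge1}\zeta_t\le\frac CL+\frac{CdL^2}{\sqrt N}\le\frac CL .\qquad∎$$

### A.4. Proof of Lemma 4.4

Let $u\in\mathbb R^d$ have coordinates $u_1,u_2,u_j^\pm$, and put $U_j^2=(u_j^+)^2+(u_j^-)^2$. For $1\le t\le h$ define
$$\rho_{j,t}=-u_2w_{j,t-1}+\sqrt N\,2^{(t-1)/2}\big(u_j^++(-1)^{t-1}u_j^-\big).$$
Set
$$\Sigma=\sum_{j,t}\rho_{j,t}^2,\qquad\Omega=mh\,u_2^2+\frac{Nh}{L^2}\sum_jU_j^2 .$$
We first bound $\Omega$ in terms of $\Sigma$, and then bound $\Sigma$ in terms of $u^\top\mathbf M_hu$.

**Bound for $\Omega$.** For $2\le t\le h-1$ we have $\rho_{j,t+1}-2\rho_{j,t-1}=-u_2\eta_{j,t}$. The triangle inequality in $\ell_2$ and (4.4) give
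$$mh\,u_2^2\le9\Sigma .$$
The last two layers, together with regularity, give
$$N2^{h-1}U_j^2\le\sum_{t=h-1}^h(\rho_{j,t}+u_2w_{j,t-1})^2\le2\rho_{j,h-1}^2+2\rho_{j,h}^2+2^{h+1}L^2u_2^2 .$$
Summing over $j$ yields
$$N\sum_jU_j^2\le2^{2-h}\Sigma+4L^2m\,u_2^2\le CL^2\Sigma/h .$$
Hence $\Omega\le C\Sigma$.

**Bound for $\Sigma$.** By (4.2) and Lemma 4.2, each control feature is a multiple of $e_1$ with coefficient at least $1/3$. The control bundles have $N_t^2\ge N_t$ nodes, so
$$mh\,u_1^2\le\sum_{j,t}N_tu_1^2\le9\,u^\top\mathbf M_hu.\tag{A.5}$$

Now consider the test feature in (4.2). The first coordinate of $2x^{\rm te}_{j,t}$ is at most 2 in absolute value. By Lemma 4.2, its second coordinate is $-\sigma_tw_{j,t-1}+O(\sigma_t\zeta_t)$. The remaining part is $(1+D^{\rm me}_{j,t-1})\psi_{j,t}$, and
$$|D^{\rm me}_{j,t-1}|\,\|\psi_{j,t}\|/\sigma_t\le a_{t-1}\sqrt N\,2^{t/2}\le CL(0.99)^t .$$
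Therefore
$$\big|2u^\top x^{\rm te}_{j,t}/\sigma_t-\rho_{j,t}\big|\le2|u_1|/\sigma_t+C\zeta_t|u_2|+CL(0.99)^tU_j .$$
A test bundle has $\sigma_t^{-2}$ nodes, so $\sum_{j,t}(u^\top x^{\rm te}_{j,t}/\sigma_t)^2\le u^\top\mathbf M_hu$. Squaring, summing and using (A.5), we get
$$\Sigma\le C\,u^\top\mathbf M_hu+\frac{CL^4}N\,m\,u_2^2+CL^2\sum_jU_j^2\le C\,u^\top\mathbf M_hu+\frac{CL^4}N\,\Omega .$$

We have $L^4/N\le L^{-2}$. For large $L$, the two bounds therefore combine to give $\Omega\le C\,u^\top\mathbf M_hu$. Since $N/L^2\ge m$, this and (A.5) imply $mh\|u\|^2\le C\,u^\top\mathbf M_hu$. The lemma follows because $m\ge d/4$. ∎

### A.5. Auxiliary Lemmas

**Lemma A.1.** *Let $K\sim\mathrm{Bin}(k,p)$ with $p\in[\frac14,\frac34]$, and let $J$ be independent and uniform on $[-\frac12,\frac12]$. The law of $K+J$ is within total variation distance $C/\sqrt k$ of $N(kp,kp(1-p))$.*

*Proof.* Let $Z$ have this Gaussian law, and let $f$ be its density. By Theorem 7.1 of Chen, Goldstein and Shao (2011), the total variation distance between $K$ and the integer nearest to $Z$ is at most $C/\sqrt{kp(1-p)}$. Adding $J$ to both variables does not increase the distance. The second variable then has the density obtained by averaging $f$ over unit intervals. Its $L^1$ distance from $f$ is at most $\int|f'|\le C/\sqrt k$. ∎

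**Lemma A.2 (Theorem 1 of Abbasi-Yadkori et al. 2011).** *Let $x_i\in\mathbb R^d$ be predictable with $\|x_i\|\le1$, and let $\epsilon_i$ be conditionally centered and $\frac12$-sub-Gaussian. With probability at least $1-\delta$, for all $k$,*
$$\Big\|\sum_{i\le k}\epsilon_ix_i\Big\|^2_{(I+\sum_{i\le k}x_ix_i^\top)^{-1}}\le\frac14\log\det\Big(I+\sum_{i\le k}x_ix_i^\top\Big)+\frac12\log\frac1\delta\le\frac d4\log\Big(1+\frac kd\Big)+\frac12\log\frac1\delta .$$
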